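\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Half a bit: the cost of quantization via randomized Hadamard matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the GPTQ weight quantizer can lose, at high rate, when a uniformly random rotation is replaced by the randomized Hadamard transform used in practice. The worst case of this transform was open. We show that it costs at most $\frac12+o(1)$ bit per weight more than a uniform rotation on every damped covariance matrix, and that the constant $\frac12$ is optimal. The comparison follows from two inequalities that hold in every dimension and identify the error under a uniform rotation up to a factor of two. Over Hadamard matrices and covariances of condition number $\kappa$, the worst rate gap is $\log_2\frac{2\sqrt\kappa}{e\ln\kappa}+o(1)$, which is half a bit above that of a uniform rotation. Three rounds of the transform remove the loss: they reproduce every Cholesky pivot of a uniformly rotated covariance, while two rounds do not.
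\end{abstract}

\section{Introduction}

Post-training quantization compresses a neural network by rounding its weights to a coarse grid. A standard method for large language models is GPTQ \cite{gptq}, which rounds the weights of a neuron one at a time and passes each rounding error on to the weights that remain. It coincides with the LDLQ rule of \cite{quip} and with Babai's nearest plane algorithm \cite{babai}. At high rate its error is proportional to the sum of the Cholesky pivots of the covariance $\Sigma\in\R^{n\times n}$ of the layer's inputs. Choosing a separate step size for each coordinate replaces the arithmetic mean of the pivots by their geometric mean, and this is close to the information-theoretic limit \cite{watersic}. The ratio of the two means, expressed in bits per weight, is the \emph{rate gap} of GPTQ.

A random change of basis tends to even out the pivots. Such preprocessing was introduced in QuIP \cite{quip}. The rotation has to be applied to activations during inference, so systems such as QuIP\# \cite{quipsharp} and QuaRot \cite{quarot} use the fast transform of Ailon and Chazelle \cite{ac}: random signs followed by a Hadamard matrix. The standard guarantee for this transform \cite{quip,quipsharp} is that with probability $1-\delta$ the pivots sum to at most
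\begin{equation}\label{eq:quip}
2\ln(2n^2/\delta)\,\frac{(\tr\Sigma^{1/2})^2}{n}.
\end{equation}
This bound can exceed the error under a uniformly random (Haar) rotation by an unbounded factor, even if the logarithm is deleted.

Haar rotations are much better understood. Their effect on GPTQ was studied by Ordentlich and Polyanskiy \cite{op}, and Li \cite{li} recently obtained sharp worst-case rate gaps for them. Li also showed that a rotation which makes $\Sigma$ asymptotically free from the coordinate projections has, in the limit, at least the Haar gap. That paper leaves open the worst case of randomized Hadamard transforms, and notes that transforms randomized by signs alone are not known to have the freeness property. Other recent guarantees for Hadamard-based quantization \cite{benbasat,dash,zilca} concern the coordinates of a single rotated vector. They do not control pivots, each of which involves the inverse of a large block of the rotated matrix.

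We answer both questions. Our main theorem compares one randomized Hadamard transform with a Haar rotation \emph{on the same covariance}. The error grows by a factor of at most $2+o(1)$, that is, by half a bit. The lower-order term is explicit, and it vanishes under the damping that GPTQ applies by default. The factor $2$ is attained, and we compute the resulting worst case as a function of the condition number. We then prove that three rounds, with no random permutation, give asymptotic freeness and in fact match a Haar rotation pivot by pivot. Two rounds do neither.

The upper bound comes from clipping the spectrum at every level and charging the large pivots to the determinant that the clipping removes. The lower bound for Haar rotations comes from a potential function that decreases slowly along Gaussian elimination. The three-round result builds on earlier techniques. Balancing the input with one round, and then using a fresh diagonal of signs to turn correlations into small quadratic forms, is the method of Choromanski and Fagan \cite{cf} for a bounded number of vectors. Our moment estimate adapts the argument of Anderson and Farrell \cite{af}, who obtain freeness from Hadamard matrices and random signed permutations. The reduction to alternating centered products follows Haagerup \cite{haagerup}. The limiting pivot profile is the one already associated with Haar rotations and Gaussian sketches \cite{dllm,li,op}.

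The remaining sections contain the following:
\begin{itemize}
\item Section 2 defines the problem, the rotations and the quantizer,
\item Section 3 states the results and proves the clipping lemma behind the main one,
\item Section 4 lists what remains open, and the Appendix gives all other proofs.
\end{itemize}

\section{Structured rotations for weight quantization}

\subsection{Problem formulation}

Let $\Sigma$ be a positive semidefinite $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ and mean eigenvalue $\bar\lambda=\frac1n\tr\Sigma$. Replacing a weight vector $w$ by $\hat w$ causes the error $(w-\hat w)^\top\Sigma(w-\hat w)$. For GPTQ this error is governed by the following quantities.

\begin{definition}[Pivots]
The \emph{pivots} of $A\succeq0$ and their sum are
\[
d_k(A)=\min\{v^\top Av:\ v_k=1,\ v_j=0\text{ for }j>k\},\qquad \Phi(A)=\sum_{k=1}^n d_k(A).
\]
\end{definition}

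If $A$ is a Gram matrix, its pivots are the squared lengths produced by the Gram--Schmidt process. If $A\succ0$, then $d_k(A)$ is the first entry of the Schur complement of the leading block of size $k-1$. We use four standard facts:
\begin{itemize}
\item[(P1)] $A\preceq A'$ implies $d_k(A)\le d_k(A')$,
\item[(P2)] $\lambda_{\min}(A)\le d_k(A)\le A_{kk}$,
\item[(P3)] $\prod_k d_k(A)=\det A$,
\item[(P4)] $d_k(A+\eta I)\downarrow d_k(A)$ as $\eta\downarrow0$.
\end{itemize}

\begin{definition}[Rate gap]
For $\Sigma\succ0$ and a random orthogonal matrix $U$, let
\[
\gap_U(\Sigma)=\frac12\log_2\frac{\E\,\Phi(U\Sigma U^\top)}{n(\det\Sigma)^{1/n}}.
\]
\end{definition}

\begin{definition}[Damping]
For $\gamma\in(0,1]$, a matrix $\Sigma\succ0$ is \emph{$\gamma$-damped} if $\lambda_{\min}(\Sigma)\ge\gamma\bar\lambda$.
\end{definition}

GPTQ adds $0.01\bar\lambda I$ to the empirical covariance \cite{gptq}, so its input is always $\frac1{101}$-damped. A matrix of condition number $\kappa$ is $\frac1\kappa$-damped. Damping is the weaker assumption, since it allows outlier eigenvalues of order $n\bar\lambda$.

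\subsection{Structured rotations}\label{sec:examples}

By a \emph{Hadamard matrix} we mean an orthogonal $n\times n$ matrix $H$ with entries $\pm n^{-1/2}$. Kronecker products of Hadamard matrices are Hadamard matrices. The Kronecker powers of $H_2=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ are the \emph{Sylvester matrices}.

\begin{definition}[Randomized Hadamard transform]
The transform with $r$ rounds is $U_r=HD_r\cdots HD_1$, where the $D_i$ are diagonal matrices whose diagonal entries are independent uniform signs.
\end{definition}

We write $O$ for a Haar orthogonal matrix. Three examples show how these rotations differ. They are verified in Appendix \ref{app:examples}.

\medskip\noindent\textbf{1. Haar rotations}

If $\Sigma$ is an orthogonal projection of rank $s<n$, then
\[
\E\,\Phi(O\Sigma O^\top)=\sum_{j=0}^{s-1}\frac{s-j}{n-j}\le\frac{s(s+1)}{2(n-s)}.
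\]
For $1\ll s\ll n$ the expected pivots fall almost linearly from $s/n$ to zero, and their sum is about $s^2/(2n)$.

\medskip\noindent\textbf{2. One round}

Let $H$ be a Sylvester matrix, let $s$ be a power of two, and let $\Sigma$ project onto the first $s$ coordinates. Then the first $s$ pivots of $U_1\Sigma U_1^\top$ all equal $s/n$, whatever the signs are. Their sum is $s^2/n$, about twice the Haar value.

\medskip\noindent\textbf{3. Two rounds}

Let $H$ be a Sylvester matrix and $\Sigma=\diag(4,1)\otimes I_{n/2}$. Then $U_2\Sigma U_2^\top$ is block diagonal, with two blocks of size $n/2$. Its pivot number $n/2+1$ tends to $5/2$ in probability, while under a Haar rotation that pivot tends to $2$.

\subsection{The Algorithm}

We recall the quantizer in order to connect it with the definitions above. It has a step size $\Delta>0$. As usual at high rate, the grid $\Delta\mathbb Z$ is not truncated.

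\textbf{Step 1:} Draw $U$. Put $u=Uw$ and $A=U\Sigma U^\top$, and factor $A=R^\top R$ with $R$ upper triangular. Then $R_{kk}^2=d_k(A)$.

\textbf{Step 2:} For $k=n,\dots,1$, round $u_k+\sum_{j>k}\frac{R_{kj}}{R_{kk}}(u_j-q_j)$ to the nearest $q_k\in\Delta\mathbb Z$. Output $\hat w=U^\top q$.

If $\epsilon_k$ is the residual of the $k$th rounding, the error equals $\sum_k d_k(A)\epsilon_k^2$. It is therefore at most $\Delta^2\Phi(A)/4$. Its mean is $\Delta^2\Phi(A)/12$ when $u$ is uniform modulo $\Delta\mathbb Z^n$.

\begin{remark}
With coordinate-dependent steps of the same product, the smallest mean error is $\Delta^2n(\det\Sigma)^{1/n}/12$ \cite{watersic}. One more bit per weight halves $\Delta$ and divides the error by four. Thus $\gap_U(\Sigma)$ is the number of extra bits that GPTQ needs in order to reach this benchmark.
\end{remark}

\begin{remark}
For a Sylvester matrix, $U_r$ is stored in $rn$ bits and applied in time $O(rn\log n)$. A Haar rotation needs quadratic time and space.
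\end{remark}

\section{Theoretical results}

For $z>0$, let $A\wedge z$ be the matrix obtained from $A$ by replacing each eigenvalue $\lambda$ by $\min(\lambda,z)$. Write $\ln^+x=\max(\ln x,0)$. The upper bound rests on a deterministic inequality.

\begin{lemma}[Clipping]\label{lem:clip}
Let $A\succ0$ have eigenvalues $\lambda_1,\dots,\lambda_n$. If every diagonal entry of $A\wedge z$ is at most $a$, then
\[
\sum_{k=1}^n\ln^+\frac{d_k(A)}{a}\le\sum_{j=1}^n\ln^+\frac{\lambda_j}{z}.
\]
\end{lemma}

\begin{proof}
By (P1) and (P2), $d_k(A\wedge z)\le\min(d_k(A),a)$. The $k$th term on the left is therefore at most $\ln\big(d_k(A)/d_k(A\wedge z)\big)$. By (P3) these logarithms sum to $\ln\big(\det A/\det(A\wedge z)\big)$, which is the right side.
\end{proof}

One round makes the diagonal of $A\wedge z$ nearly constant for all $z$ at once. Integrating the lemma over $z$ then leads to the following function of the spectrum.

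\begin{definition}
For $\lambda,\mu>0$ let $\psi(\lambda,\mu)=\min(\lambda,\mu)\big(1+\frac12|\ln(\lambda/\mu)|\big)$, and let $\psi=0$ if either argument is zero. Put
\[
\Psi(\Sigma)=\frac1n\sum_{i,j=1}^n\psi(\lambda_i,\lambda_j).
\]
\end{definition}

Since $1+x/2\le e^{x/2}$, we have $\min(\lambda,\mu)\le\psi(\lambda,\mu)\le\sqrt{\lambda\mu}$. Hence $\Psi$ is continuous and
\begin{equation}\label{eq:psi}
\max(n\lambda_{\min},\bar\lambda)\le\Psi(\Sigma)\le\frac{(\tr\Sigma^{1/2})^2}{n}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $H$ be any Hadamard matrix of order $n$, let $r\ge1$, and let $\Sigma\succeq0$.
\begin{itemize}
\item[(a)] For all $\varepsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi(U_r\Sigma U_r^\top)\le(1+\varepsilon)\Psi(\Sigma)+\Big(2+\frac1\varepsilon\Big)\bar\lambda\ln\frac{n^2}{\delta}.
\]
With the same probability this holds simultaneously for all orderings of the rotated coordinates.
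\item[(b)] A Haar rotation satisfies $\E\,\Phi(O\Sigma O^\top)\ge\frac12\Psi(\Sigma)$.
\item[(c)] If $\Sigma\succ0$ and $\beta=(4\ln n+2)\bar\lambda/\Psi(\Sigma)$, then
\[
\gap_{U_r}(\Sigma)\le\gap_O(\Sigma)+\frac12+\log_2\big(1+\sqrt\beta\big).
\]
If $\Sigma$ is $\gamma$-damped, then $\beta\le(4\ln n+2)/(\gamma n)$.
\end{itemize}
\end{theorem}

Part (a) also holds for $O$, because $U_1O$ is Haar when its factors are independent. So $\Psi$ determines the Haar error up to a factor $2+o(1)$ whenever $\beta\to0$. Part (a) covers versions of GPTQ that choose their order after looking at the rotated covariance.

By \eqref{eq:psi}, part (a) implies \eqref{eq:quip} up to an absolute constant, and it can be much smaller. For $\lambda_j=j^{-2}$, the bound \eqref{eq:quip} has order $\ln^3n/n$. Theorem \ref{thm:main} gives order $\ln n/n$ and shows that a Haar rotation does no better.

Two features of the statement are necessary (see Appendix \ref{app:examples}). The additive term cannot be dropped, because the ratio of the expected errors can be $5/2$ in rank one. There is also no reverse comparison for general $\Sigma$, because one round can beat a Haar rotation by a power of $n$.

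We next show that three rounds behave like a Haar rotation. For $\Sigma\succ0$ and $\rho\in(0,1)$, define $z(\rho)>0$ and $d^*(\rho)$ by
\begin{equation}\label{eq:profile}
\frac1n\sum_{i=1}^n\frac{\lambda_i}{\lambda_i+z(\rho)}=\rho,\qquad d^*(\rho)=\frac{\rho\,z(\rho)}{1-\rho},
\end{equation}
and put $d^*(0)=\bar\lambda$.

\begin{theorem}\label{thm:three}
Let $U=U_r$ with $r\ge3$ and any Hadamard matrix of order $n$, or let $U=O$ in the same dimension.
\begin{itemize}
\item[(a)] For every $\kappa\ge1$ there are $c>0$ and $n_0$, depending only on $\kappa$, with the following property. If $n\ge n_0$ and $\Sigma$ has condition number at most $\kappa$, then with probability at least $1-1/n$,
\[
\max_{1\le k\le n}\left|\frac{d_k(U\Sigma U^\top)}{d^*((k-1)/n)}-1\right|\le\exp\Big(-\frac{c\ln n}{\ln\ln n}\Big).
\]
\item[(b)] For fixed $\gamma$, $|\gap_U(\Sigma)-\gap_O(\Sigma)|\to0$ as $n\to\infty$, uniformly over $H$ and over $\gamma$-damped $\Sigma$.
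\item[(c)] Let $B_1,\dots,B_m$ be symmetric and $Y_1,\dots,Y_m$ diagonal, all deterministic, with trace zero and operator norm at most one. Then
\[
\E\,\Big|\frac1n\tr\big(UB_1U^\top Y_1\cdots UB_mU^\top Y_m\big)\Big|\le\frac{(48m)^{2m}}{\sqrt n}.
\]
In particular, for $\Sigma$ of bounded norm, $U\Sigma U^\top$ is asymptotically free from the coordinate projections.
\end{itemize}
Parts (a) and (c) fail for two rounds of the Sylvester matrix.
\end{theorem}

Finally we turn to the worst case. Let $\Gamma_r(\kappa)=\limsup_n\sup\gap_{U_r}(\Sigma)$. Here $n$ runs through the orders of Hadamard matrices, and the supremum is over Hadamard matrices of order $n$ and over $\Sigma$ of condition number at most $\kappa$. Define $\Gamma_{\rm Haar}$ in the same way with $O$ in place of $U_r$. Define $\Gamma_1^{\rm Syl}$ like $\Gamma_1$, but allowing only Sylvester matrices.

\begin{theorem}\label{thm:worst}
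Let $g(\kappa)=\log_2\frac{2\sqrt\kappa}{e\ln\kappa}$. As $\kappa\to\infty$,
\[
\Gamma_1(\kappa)=g(\kappa)+o(1),\qquad \Gamma_{\rm Haar}(\kappa)=g(\kappa)-\tfrac12+o(1),
\]
\[
g(\kappa)-0.087\le\Gamma_1^{\rm Syl}(\kappa)\le g(\kappa)+o(1).
\]
Along the sequence $\kappa=\exp(2^j)$ we have $\Gamma_1^{\rm Syl}(\kappa)=g(\kappa)+o(1)$. For every $\kappa$ and every $r\ge3$, $\Gamma_r(\kappa)=\Gamma_{\rm Haar}(\kappa)$.
\end{theorem}

In particular the constant $\frac12$ in Theorem \ref{thm:main}(c) cannot be lowered, even for Sylvester matrices. The Haar worst case is the subject of \cite{li}. We derive the estimate for it here only to keep the comparison self-contained.

\section{Conclusions}

At high rate, one randomized Hadamard transform costs GPTQ at most half a bit per weight relative to a Haar rotation, and this cost is incurred on some covariances. Three transforms cost asymptotically nothing and still run in time $O(n\log n)$. Two finer questions remain. For two rounds we prove the half-bit bound and show that the pivots differ from the Haar pivots, but we do not determine the worst loss in their sum. For Sylvester matrices, Theorem \ref{thm:worst} leaves an interval of $0.087$ bit when $\ln\kappa$ is not a power of two. We have not treated truncated grids, where the error is no longer a function of the pivots alone.

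\appendix

\section{Proof of Theorem \ref{thm:main}}

Throughout the Appendix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A \emph{sign vector} has independent uniform $\pm1$ entries. Part (a) uses a known tail bound.

\begin{lemma}[Hsu, Kakade and Zhang \cite{hkz}]\label{lem:hkz}
For a sign vector $\xi$, a matrix $M\succeq0$ and $x>0$,
\[
\mathbb P\Big[\xi^\top M\xi>\tr M+2\sqrt{x\tr M^2}+2x\|M\|\Big]\le e^{-x}.
\]
\end{lemma}

The next two lemmas prepare part (b).

\begin{lemma}\label{lem:ratio}
If $K\succ0$ and $u$ is uniform on the unit sphere, then
\[
\E\,\frac{u^\top K^2u}{u^\top Ku}\le\frac{\tr K^2}{\tr K}.
\]
\end{lemma}

\begin{proof}
Let $\theta_i$ be the eigenvalues of $K$ and let $g_i$ be independent standard Gaussians. Put $Q=\sum_i\theta_ig_i^2$ and $c_i=\E[g_i^2/Q]$. The left side equals $\sum_i\theta_i^2c_i$, and $\sum_i\theta_ic_i=1$. From $1/Q=\int_0^\infty e^{-sQ}ds$ we get
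\[
c_i=\int_0^\infty\frac1{1+2s\theta_i}\prod_l(1+2s\theta_l)^{-1/2}\,ds.
\]
So $\theta_i\ge\theta_j$ implies $c_i\le c_j$, and therefore
\[
0\ge\frac12\sum_{i,j}\theta_i\theta_j(\theta_i-\theta_j)(c_i-c_j)=\tr K\sum_i\theta_i^2c_i-\tr K^2.\qedhere
\]
\end{proof}

For $S\succeq0$ define
\[
T_z(S)=\tr\big(S(S+zI)^{-1}\big),\qquad W(S)=\int_0^\infty T_z(S)^2\,dz.
\]
Both are zero for the empty matrix, and neither changes when zero rows and columns are added. The potential $W$ drops by at most twice the trace, on average, in one step of elimination.

\begin{lemma}\label{lem:potential}
Let $S\succ0$ be a bounded random matrix whose law is invariant under orthogonal conjugation. Let $S'$ be the Schur complement of its first diagonal entry. Then $\E[W(S)-W(S')]\le2\,\E\tr S$.
\end{lemma}

\begin{proof}
Put $v=Se_1/\sqrt{S_{11}}$, so that $S-vv^\top=0\oplus S'$, and put $K_z=S(S+zI)^{-1}$. The Sherman--Morrison formula gives
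\[
T_z(S)-T_z(S')=z\tr(S-vv^\top+zI)^{-1}-z\tr(S+zI)^{-1}
=\frac{z\,v^\top(S+zI)^{-2}v}{1-v^\top(S+zI)^{-1}v}.
\]
The numerator is $z(K_z^2)_{11}/S_{11}$. The denominator is $z(K_z)_{11}/S_{11}$, because $S-S^2(S+zI)^{-1}=zK_z$. Using $a^2-b^2\le2a(a-b)$ we obtain
\[
T_z(S)^2-T_z(S')^2\le2\tr K_z\cdot\frac{(K_z^2)_{11}}{(K_z)_{11}}.
\]
By invariance, the expectation of the right side is unchanged if $e_1$ is replaced by an independent uniform unit vector. Lemma \ref{lem:ratio} then bounds it by $2\,\E\tr K_z^2$. Integrate over $z$, using $\int_0^\infty\lambda^2(\lambda+z)^{-2}dz=\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (P4) and the continuity of $\Psi$, it is enough to treat $\Sigma\succ0$.

\emph{Part (a).} The bound depends only on the spectrum. We may therefore condition on all rounds but the last and assume $r=1$. Let $A=HD_1\Sigma D_1H^\top$ and $x=\ln(n^2/\delta)$, and define
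\[
a(z)=\frac{1+\varepsilon}{n}\sum_i\min(\lambda_i,z)+\Big(2+\frac1\varepsilon\Big)\frac{xz}{n}.
\]
Fix $k$ and $z$ and put $M=\Sigma\wedge z$. Then $(A\wedge z)_{kk}=\frac1n\xi^\top M\xi$, where $\xi=\sqrt n\,D_1H^\top e_k$ is a sign vector. We have $\|M\|\le z$ and
\[
2\sqrt{x\tr M^2}\le2\sqrt{xz\tr M}\le\varepsilon\tr M+xz/\varepsilon.
\]
By Lemma \ref{lem:hkz}, the inequality
\begin{equation}\label{eq:flat}
(A\wedge z)_{kk}\le a(z)
\end{equation}
fails with probability at most $\delta/n^2$. So with probability at least $1-\delta$ it holds for all $k$ and all $z\in\{\lambda_1,\dots,\lambda_n\}$.

On this event \eqref{eq:flat} holds for every $z>0$. Indeed, both sides vanish at $z=0$ and are piecewise linear with breakpoints only at the eigenvalues. Beyond the largest eigenvalue the left side is constant and the right side increases.

The function $a$ is an increasing bijection of $(0,\infty)$, and $d=\int_0^\infty\ln^+(d/y)\,dy$ for every $d>0$. Substituting $y=a(z)$ and applying Lemma \ref{lem:clip},
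\begin{align*}
\Phi(A)&=\int_0^\infty\sum_k\ln^+\frac{d_k(A)}{a(z)}\;a'(z)\,dz\le\int_0^\infty\sum_j\ln^+\frac{\lambda_j}{z}\;a'(z)\,dz\\
&=\frac{1+\varepsilon}n\sum_{i,j}\int_0^{\lambda_i}\ln^+\frac{\lambda_j}z\,dz+\Big(2+\frac1\varepsilon\Big)x\bar\lambda.
\end{align*}
The last integral equals $\min(\lambda_i,\lambda_j)\big(1+\ln^+(\lambda_j/\lambda_i)\big)$. Its average over the pairs $(i,j)$ and $(j,i)$ is $\psi(\lambda_i,\lambda_j)$, which gives the stated bound. The event used above is unchanged when the coordinates of $A$ are permuted, so the bound holds on it for all orderings.

\emph{Part (b).} Let $A=O\Sigma O^\top$, and let $S_j$ be the Schur complement of its leading block of size $j$. Thus $S_0=A$, the matrix $S_n$ is empty, and $S_{j+1}=S_j'$ in the notation of Lemma \ref{lem:potential}. Conjugating $A$ by $I_j\oplus Q$ conjugates $S_j$ by $Q$, so the law of $S_j$ is orthogonally invariant. Hence
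\[
\E\,d_{j+1}(A)=\frac{\E\tr S_j}{n-j}\ge\frac{\E\tr S_j}{n}\ge\frac{\E[W(S_j)-W(S_{j+1})]}{2n}.
\]
Summing over $j$ gives $\E\,\Phi(A)\ge W(\Sigma)/(2n)$. For $\lambda>\mu>0$ and $y=\ln(\lambda/\mu)$,
\[
\int_0^\infty\frac{\lambda\mu\,dz}{(\lambda+z)(\mu+z)}=\frac{\mu y}{1-e^{-y}}=\mu\Big(\frac y2+\frac y2\coth\frac y2\Big)\ge\mu\Big(1+\frac y2\Big)=\psi(\lambda,\mu).
\]
For $\lambda=\mu$ the integral equals $\psi(\lambda,\lambda)$. Expanding the square in $W$ now gives $W(\Sigma)\ge n\Psi(\Sigma)$.

\emph{Part (c).} Integrating the tail bound in (a) yields
\begin{equation}\label{eq:mean}
\E\,\Phi(U_r\Sigma U_r^\top)\le(1+\varepsilon)\Psi(\Sigma)+\Big(2+\frac1\varepsilon\Big)(2\ln n+1)\bar\lambda\le\big(1+\sqrt\beta\big)^2\Psi(\Sigma),
\end{equation}
where the second inequality holds for $\varepsilon=\sqrt{\beta/2}$. Combine this with (b) and take logarithms. The bound on $\beta$ follows from \eqref{eq:psi}.
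\end{proof}

\section{Computation of the pivots in the examples}\label{app:examples}

\textbf{Projections under a Haar rotation.}
Let $o_1,\dots,o_n$ be the rows of $O$. The matrix $O\Sigma O^\top$ is the Gram matrix of the vectors $\Sigma o_k$. So $d_{j+1}$ is the squared length of the projection of $o_{j+1}$ onto $\operatorname{range}(\Sigma)\cap\{o_1,\dots,o_j\}^\perp$. Almost surely this subspace has dimension $\max(s-j,0)$. Given $o_1,\dots,o_j$, the vector $o_{j+1}$ is uniform on the unit sphere of their $(n-j)$-dimensional orthogonal complement. This gives Example 1.

\medskip\noindent\textbf{Diagonal covariances under one round.}
Cholesky factors respect Kronecker products, so the pivots of a Kronecker product are the products of the pivots of its factors. Let $H=H'\otimes H''$, where $H'$ has order $m$, and let $\Sigma=\Lambda\otimes I_{n/m}$ with $\Lambda$ diagonal. Then $D_1\Sigma D_1=\Sigma$ and
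\[
U_1\Sigma U_1^\top=(H'\Lambda H'^\top)\otimes I_{n/m}.
\]
The first $n/m$ pivots therefore equal $\tr\Lambda/m$. The choice $\Lambda=\diag(1,0,\dots,0)$ gives Example 2. The choice $\Lambda=\diag(\kappa,1,\dots,1)$ has $(\det\Sigma)^{1/n}=\kappa^{1/m}$ and gives
\begin{equation}\label{eq:example}
\gap_{U_1}(\Sigma)\ge\frac12\log_2\frac{\kappa^{1-1/m}}{m^2}.
\end{equation}

\medskip\noindent\textbf{Two rounds.}
Let $G=\diag(1,-1)$ and $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Conjugation by $H_2$ exchanges $F$ and $G$. Write $H=H_2\otimes H'$. The first round maps $G\otimes I$ to $F\otimes I$. Conjugation by $D_2$ maps this to $F\otimes E$, where $E$ is the product of the two diagonal blocks of $D_2$. Hence
\begin{equation}\label{eq:two}
U_2(G\otimes I)U_2^\top=G\otimes H'EH'^\top.
\end{equation}
In Example 3 we have $\Sigma=\frac52I+\frac32G\otimes I$, so the rotated matrix is block diagonal. Its pivot number $n/2+1$ is the diagonal entry $\frac52-\frac3n\tr E$, which tends to $\frac52$ in probability. On the other hand, \eqref{eq:profile} gives $z(\frac12)=d^*(\frac12)=2$. The Haar limit then follows from Theorem \ref{thm:three}(a).

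\medskip\noindent\textbf{Rank one.}
Let $H=H_2^{\otimes2}\otimes H'$ and $\Sigma=vv^\top$ with $v=\frac12(1,1,1,1)^\top\otimes e_1$. Then $\Phi(U_1\Sigma U_1^\top)$ is the square of the first nonzero entry of $U_1v$. If the four relevant signs have product $1$, all nonzero entries have square $4/n$. Otherwise all entries have square $1/n$. The mean is $\frac5{2n}$, while Example 1 gives $\frac1n$ for a Haar rotation.

\medskip\noindent\textbf{Kronecker powers.}
Let $n=2^N$, $H=H_2^{\otimes N}$ and $\Sigma=\diag(4,1)^{\otimes N}$. The pivots of $H_2\diag(4,1)H_2$ are $5/2$ and $8/5$, so $\Phi(U_1\Sigma U_1^\top)=4.1^N$. There are $N+1$ distinct eigenvalues. Keeping only pairs of equal eigenvalues in $\Psi$ and applying the Cauchy--Schwarz inequality gives
\[
\Psi(\Sigma)\ge\frac{(\tr\Sigma^{1/2})^2}{n(N+1)}=\frac{4.5^N}{N+1}.
\]
By Theorem \ref{thm:main}(b), the Haar error is larger by a power of $n$.

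\medskip\noindent\textbf{A power law.}
For $\lambda_j=j^{-2}$ we have $n\Psi(\Sigma)=\sum_jj^{-2}\big(1+2\sum_{i<j}(1+\ln(j/i))\big)$. The inner sum lies between $j-1$ and $2j$, so $n\Psi(\Sigma)=\Theta(\ln n)$. Also $\tr\Sigma=\Theta(1)$ and $\tr\Sigma^{1/2}=\Theta(\ln n)$.

\section{Proofs of Theorem \ref{thm:three} and Theorem \ref{thm:worst}}

We use hypercontractivity \cite[Theorem 9.21]{odonnell}: a polynomial $f$ of degree at most two in a sign vector satisfies $\|f\|_p\le p\|f\|_2$ for $p\ge2$. In particular, for symmetric $M$,
\begin{equation}\label{eq:hyper}
\|\xi^\top M\xi-\tr M\|_p\le\sqrt2\,p\,\|M\|_F.
\end{equation}
A single pivot cannot be read off from normalized traces, so we bound individual diagonal entries of alternating products.

\begin{lemma}\label{lem:words}
Let $B_1,\dots,B_m$ be symmetric and $Y_1,\dots,Y_{m-1}$ diagonal, all with trace zero and operator norm at most one. Put $\tilde B_i=U_3B_iU_3^\top$. For every $k$, the entry $\omega=(\tilde B_1Y_1\tilde B_2\cdots Y_{m-1}\tilde B_m)_{kk}$ satisfies
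\[
\|\omega\|_8\le(48m)^{2m}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $X_i=HD_1B_iD_1H^\top$, $Z_i=H^\top Y_iH$, $h=H^\top e_k$ and $V=D_3HD_2$. Then
\[
\omega=h^\top\,VX_1V^\top\,Z_1\,VX_2V^\top\cdots Z_{m-1}\,VX_mV^\top\,h.
\]
Let $\xi$ and $\zeta$ be the diagonals of $D_2$ and $D_3$, and let $|M|$ denote the entrywise absolute value of $M$.

Condition on $D_1$ and expand $\omega^8$ over all matrix indices. Each term is a coefficient times a monomial in $\xi,\zeta$, and each monomial has expectation $0$ or $1$. Hence $\E\,\omega^8\le\E\,\bar\omega^8$, where $\bar\omega$ is obtained by replacing $h$, the $X_i$, the $Z_i$ and the matrix $H$ inside $V$ by their entrywise absolute values. All entries of $|H|$ and $|h|$ equal $n^{-1/2}$, so $\bar\omega$ factorizes:
\begin{equation}\label{eq:factor}
\bar\omega=n^{-m}\cdot\frac{(\sum_a\zeta_a)^2}{n}\cdot\prod_{i=1}^m\xi^\top|X_i|\xi\cdot\prod_{i=1}^{m-1}\zeta^\top|Z_i|\zeta.
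\end{equation}

We bound the $2m$ random factors in $L^p$ for $p=16m$. The first has norm at most $3p$ by \eqref{eq:hyper}. Every diagonal entry of $Z_i$ equals $\frac1n\tr Y_i=0$, and $\|Z_i\|_F\le\sqrt n$. So \eqref{eq:hyper} gives $\|\zeta^\top|Z_i|\zeta\|_p\le p\sqrt{2n}$.

Every diagonal entry of $X_i$ has the form $\frac1n\chi^\top B_i\chi$ for a sign vector $\chi$. Since $\tr B_i=0$, its $L^p$ norm is at most $p\sqrt{2/n}$. Thus $\|\tr|X_i|\|_p\le p\sqrt{2n}$. Applying \eqref{eq:hyper} conditionally on $D_1$, with $\|X_i\|_F\le\sqrt n$, we get
\[
\|\xi^\top|X_i|\xi\|_p\le2p\sqrt{2n}\le3p\sqrt n.
\]
H\"older's inequality in \eqref{eq:factor} now gives $\|\bar\omega\|_8\le n^{-m}(3p)^{2m}n^{(2m-1)/2}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
In every case $U$ has the law of $U_3Q$ for an independent orthogonal matrix $Q$. The hypotheses and bounds in (a) and (c) are unchanged when $\Sigma$ and the $B_i$ are conjugated by $Q$. For these two parts we may therefore assume $U=U_3$.

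\emph{Part (c).} The normalized trace is an average of the entries in Lemma \ref{lem:words}, each multiplied by a number $(Y_m)_{kk}\in[-1,1]$. The bound follows.

\emph{Part (a).} Let $A=U\Sigma U^\top$ and fix $k\ge2$. Put $\rho=(k-1)/n$, $\sigma=\min(\rho,1-\rho)$ and $z=z(\rho)$. Let $\Pi$ project onto the first $k-1$ coordinates, and define
\[
K=A(A+zI)^{-1},\qquad K_0=K-\rho I,\qquad J=2\Pi-I,\qquad C=\rho\Pi+(1-\rho)(I-\Pi),
\]
\[
Y=C^{-1}J,\qquad N=C+JK_0=\Pi K+(I-\Pi)(I-K).
\]
The matrix $Y$ is diagonal, with $\tr Y=0$ and $\|Y\|=\|C^{-1}\|=1/\sigma$. By \eqref{eq:profile}, $K_0$ is the conjugate by $U$ of a deterministic symmetric matrix of trace zero. The eigenvalues of $K$ have mean $\rho$, and their pairwise ratios are at most $\kappa$. The same holds for $I-K$, with mean $1-\rho$. Therefore
\begin{equation}\label{eq:K}
K\succeq\frac\rho\kappa I,\qquad I-K\succeq\frac{1-\rho}\kappa I,\qquad\|K_0\|\le\kappa\sigma.
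\end{equation}

We first express the pivot through $N^{-1}$. In the block decomposition given by $\Pi$,
\[
N=\begin{pmatrix}A_{11}&A_{12}\\0&zI\end{pmatrix}(A+zI)^{-1}.
\]
So $N$ is invertible, and the lower right block of $N^{-1}$ is $I+\frac1z(A_{22}-A_{21}A_{11}^{-1}A_{12})$. In particular $(N^{-1})_{kk}=1+d_k(A)/z$. Take the $(k,k)$ entry of the resolvent identity
\[
N^{-1}=C^{-1}-C^{-1}JK_0C^{-1}+C^{-1}JK_0N^{-1}JK_0C^{-1}.
\]
Since $J_{kk}=-1$ and $C_{kk}=1-\rho$, rearranging gives
\begin{equation}\label{eq:pivot}
\frac{d_k(A)}{d^*(\rho)}-1=\frac{(K_0-K_0N^{-1}JK_0)_{kk}}{\rho(1-\rho)}.
\end{equation}

Next we approximate the inverse by a polynomial. Write $N=C^{1/2}(I+M)C^{1/2}$ with $M=C^{-1/2}JK_0C^{-1/2}$. By \eqref{eq:K}, $\|I+M\|\le2\kappa$. The symmetric part of $N$ is block diagonal, with blocks $K_{11}$ and $I-K_{22}$. By \eqref{eq:K} it dominates $C/\kappa$, so $x^\top(I+M)x\ge\|x\|^2/\kappa$ for all $x\in\R^n$. Hence $\|(I+M)^{-1}\|\le\kappa$. With $\alpha=1/(4\kappa^3)$ we also get
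\[
\|I-\alpha(I+M)\|^2\le1-\frac{2\alpha}\kappa+4\alpha^2\kappa^2=1-\frac1{4\kappa^4}.
\]
For an integer $\ell\ge1$ let
\[
P(x)=\alpha\sum_{j=0}^{\ell-1}(1-\alpha-\alpha x)^j=\sum_{j=0}^{\ell-1}p_jx^j.
\]
Then $\sum_j|p_j|\le\ell$, and
\[
\|(I+M)^{-1}-P(M)\|=\|(I+M)^{-1}(I-\alpha(I+M))^\ell\|\le\kappa e^{-\ell/(8\kappa^4)}.
\]

Replace $N^{-1}$ by $C^{-1/2}P(M)C^{-1/2}$ in \eqref{eq:pivot}. Since $\rho(1-\rho)\ge\sigma/2$, the right side changes by at most $2\kappa^3e^{-\ell/(8\kappa^4)}$. It becomes
\[
\Omega_k=\frac1{\rho(1-\rho)}\Big(K_0-\sum_{j=0}^{\ell-1}p_j\,K_0(YK_0)^{j+1}\Big)_{kk}.
\]
Each product here has $m\le\ell+1$ factors $K_0$ and $m-1$ factors $Y$, and $\|K_0\|^m\|Y\|^{m-1}\le\kappa^m\sigma$. Lemma \ref{lem:words} gives
\[
\|\Omega_k\|_8\le2(\ell+1)\kappa^{\ell+1}\big(48(\ell+1)\big)^{2\ell+2}n^{-1/2}.
\]
Choose $\ell=\lfloor\ln n/(20\ln\ln n)\rfloor$. The right side is then $n^{-2/5+o(1)}$, which is at most $n^{-3/8}$ for $n\ge n_0(\kappa)$. By Markov's inequality, $\mathbb P[|\Omega_k|>n^{-1/8}]\le n^{-2}$.

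For $k=1$ we have $d_1(A)/\bar\lambda-1=(U(\Sigma/\bar\lambda-I)U^\top)_{11}$. Lemma \ref{lem:words} with $m=1$ gives the same tail bound. By a union bound, with probability at least $1-1/n$ all $n$ relative errors are at most $n^{-1/8}+2\kappa^3e^{-\ell/(8\kappa^4)}$. This proves (a).

\emph{Part (b).} Scale so that $\bar\lambda=1$, fix $b\ge1$, and let $A=U\Sigma U^\top$. Put $y_k=\ln\big(d_k(A)/d_k(A\wedge b)\big)\ge0$. By (P3), $\sum_ky_k=\sum_j\ln^+(\lambda_j/b)\le n/b$. By (P2),
\[
0\le d_k(A)-d_k(A\wedge b)=d_k(A)(1-e^{-y_k})\le A_{kk}\sqrt{y_k}.
\]
Represent $U$ as $U_3Q$ and condition on everything except the last signs. Then $A_{kk}$ has mean $1$ and variance at most $2\|\Sigma\|_F^2/n^2\le2$, so $\E A_{kk}^2\le3$. The Cauchy--Schwarz inequality gives
\[
0\le\E\,\Phi(A)-\E\,\Phi(A\wedge b)\le n\sqrt{3/b}.
\]
The matrix $\Sigma\wedge b$ has condition number at most $b/\gamma$, and all pivots of its conjugates are at most $b$. By (a), the values of $\E\,\Phi(A\wedge b)$ for $U$ and for $O$ differ by $o(n)$, uniformly in $H$ and $\Sigma$. Consequently
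\[
\big|\E\,\Phi(U\Sigma U^\top)-\E\,\Phi(O\Sigma O^\top)\big|\le n\sqrt{3/b}+o(n).
\]
Both expectations are at least $\gamma n$ by (P2). Let $n\to\infty$ and then $b\to\infty$.

\emph{Two rounds.} In Example 3 the pivot number $n/2+1$ tends to $\frac52$, while $d^*(\frac12)=2$, so (a) fails. For (c), take $m=2$ and let all four matrices equal $G\otimes I$. By \eqref{eq:two}, $U_2(G\otimes I)U_2^\top$ commutes with $G\otimes I$, and both square to $I$. The normalized trace is therefore $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
The identity $\Gamma_r=\Gamma_{\rm Haar}$ for $r\ge3$ follows from Theorem \ref{thm:three}(b). For the rest, put $L=\ln\kappa$ and scale $\Sigma$ so that its spectrum lies in $[1,\kappa]$.

\emph{Upper bound for one round.} Define $p\in[0,1]$ by $(\det\Sigma)^{1/n}=e^{pL}$. Convexity of $x\mapsto e^{xL/2}$ on $[0,1]$ gives $\frac1n\tr\Sigma^{1/2}\le1+p\sqrt\kappa$. By \eqref{eq:psi} and \eqref{eq:mean},
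\[
2^{\gap_{U_1}(\Sigma)}\le(1+\sqrt\beta)(1+p\sqrt\kappa)e^{-pL/2}\le(1+\sqrt\beta)\Big(1+\frac{2\sqrt\kappa}{eL}\Big).
\]
For fixed $\kappa$, $\beta\to0$ uniformly as $n\to\infty$. Hence $\Gamma_1^{\rm Syl}(\kappa)\le\Gamma_1(\kappa)\le g(\kappa)+o(1)$.

\emph{Lower bound for one round.} With $x=L/m$, inequality \eqref{eq:example} reads
\[
\gap_{U_1}(\Sigma)\ge g(\kappa)+\frac12\log_2\frac{x^2e^{-x}}{4e^{-2}}.
\]
It is available in all dimensions $m2^j$ whenever $m$ is the order of a Hadamard matrix. Hadamard matrices of all orders $2^a12^b$ exist. Since $\log_212$ is irrational, the ratio of consecutive numbers of this form tends to one. We can thus choose $m$ with $x\to2$, which gives $\Gamma_1(\kappa)\ge g(\kappa)-o(1)$.

For Sylvester matrices $m$ must be a power of two. If $L=2^j$, take $m=L/2$, so that $x=2$. For general large $L$, choose $m$ with $x\in[\ln4,2\ln4]$. On this interval $x^2e^{-x}\ge(\ln2)^2$, so the loss is at most $\log_2\frac2{e\ln2}<0.087$.

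\emph{Haar rotations.} Theorem \ref{thm:main}(c) gives $\Gamma_{\rm Haar}\ge\Gamma_1-\frac12$, so only the upper bound remains. Let $f(z)=\frac1n\sum_i(\lambda_i+z)^{-1}$. From \eqref{eq:profile}, $d^*(\rho)=1/f(z)-z$ at $z=z(\rho)$. This is the mean of the $\lambda_i$ with weights $(\lambda_i+z)^{-1}$, so it lies in $[1,\kappa]$. It is nondecreasing in $z$, because $-f'\ge f^2$. Thus $d^*$ is nonincreasing in $\rho$, and Theorem \ref{thm:three}(a) gives
\[
\frac1n\E\,\Phi(O\Sigma O^\top)=\int_0^1d^*(\rho)\,d\rho+o(1)
\]
as $n\to\infty$, uniformly in $\Sigma$ for fixed $\kappa$.

Let $L$ be large. Put $\eta=L^{-3}$ and $L'=L-6\ln L$, and let $q$ be the fraction of eigenvalues above $\eta^2\kappa=e^{L'}$. Then $(\det\Sigma)^{1/n}\ge e^{qL'}$. If $q>L^{-1/2}$, then
\[
(\det\Sigma)^{-1/n}\int_0^1d^*\le\kappa e^{-L'/\sqrt L}=o(\kappa/L^2).
\]

Suppose now that $q\le L^{-1/2}$. With $z=z(\rho)$, equation \eqref{eq:profile} implies
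\[
\rho\le\frac{q\kappa}{\kappa+z}+\frac{\eta^2\kappa}z.
\]
If $z\le\eta\kappa$, then $\rho z\le\eta\kappa$. Otherwise $\frac{q\kappa}{\kappa+z}\ge\rho-\eta$, and multiplying the last display by $z$ gives
\[
\rho z\le\kappa\Big(q-\frac{q\kappa}{\kappa+z}\Big)+\eta^2\kappa\le\kappa(q-\rho+2\eta).
\]
In both cases $\rho z\le\kappa\big((q-\rho)_++2\eta\big)$. For $\rho\le\frac12$ this yields
\[
d^*(\rho)\le\kappa\Big(\frac{(q-\rho)_+}{1-q}+4\eta\Big),
\]
and monotonicity of $d^*$ extends the bound to $\rho>\frac12$. Integrating, and using $q^2e^{-qL'}\le4/(eL')^2$, we obtain
\[
(\det\Sigma)^{-1/n}\int_0^1d^*\le\kappa\Big(\frac{q^2e^{-qL'}}{2(1-q)}+4\eta\Big)\le(2+o(1))\frac{\kappa}{e^2L^2}
\]
as $\kappa\to\infty$. Half the binary logarithm of the right side is $g(\kappa)-\frac12+o(1)$.
\end{proof}

\end{document}
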